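# When Cross-Validation Breaks the Factor-Augmented Lasso: multi-step forecasting with many persistent Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct multi-step Lasso forecasts, with or without estimated factors, are commonly tuned by $K$-fold cross-validation, while their theory uses a deterministic penalty. We study the cross-validated forecast itself. The data are stationary, Gaussian and geometrically mixing, the number of predictors is proportional to the sample size $T$, and $K$ is fixed. The predictors have a well-conditioned covariance apart from a low-rank common component, and the coefficient vector has $L_1$ norm $o(\sqrt T)$. A consistent penalty then exists. We prove that random folds fail to find it if the forecast errors and the idiosyncratic parts of the predictors are positively autocorrelated, by any fixed amount. In that case, when folds are assembled from blocks of consecutive dates, the forecast is consistent if and only if the block length diverges. This applies at every fixed horizon $h\ge2$ to a factor-augmented vector autoregression with nonnegative coefficients and positive own-lag effects. In a long-horizon example, the cross-validated error is arbitrarily small while the true excess risk is arbitrarily large.

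Keywords: Macroeconomic Time Series, Factor-augmented Forecasting, Direct Forecast, Lasso, Cross-validation, Serial Correlation

## 1 Introduction

### 1.1 Background

A large macroeconomic panel can be summarized by principal components (Stock and Watson (2002)), or searched for a few useful predictors by the Lasso (Basu and Michailidis (2015); Kock and Callot (2015)). Pang (2016) combines the two in an extended factor-augmented vector autoregression (EFAVAR), and studies the consistency of its one-step forecast under a deterministic penalty. The forecasts computed in that paper are different objects. They are direct forecasts at horizons up to twelve, tuned by 10-fold cross-validation. The paper does not say how its folds are drawn, but standard software draws them at random.

This practice is widespread and has some support. For independent observations, the cross-validated Lasso is consistent or nearly optimal in several settings (Homrighausen and McDonald (2017); Chetverikov et al. (2021); Miolane and Montanari (2021)). Bergmeir et al. (2018) justify ordinary folds for autoregressions of fixed order with uncorrelated errors. Goulet Coulombe et al. (2022) recommend $K$-fold cross-validation after a large comparison of direct macroeconomic forecasts.

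It is also well known that dependence can leak information between folds. Cross-validation undersmooths a trend when the errors are positively correlated (Hart (1991); Chu and Marron (1991)), and block schemes have been proposed for dependent data (Burman et al. (1994); Racine (2000)). Rabinowicz and Rosset (2022) compute the bias of the criterion for linear predictors. Atanasov et al. (2024) show that generalized cross-validation misestimates the risk of high-dimensional ridge regression with correlated samples. Li (2026) illustrates numerically the leakage caused by shuffled folds.

A biased criterion may still select a good penalty. To our knowledge, this literature does not determine whether the cross-validated Lasso forecast is consistent for stationary time series.

### 1.2 Motivation

The error of a direct $h$-step forecast is serially correlated even in a correctly specified model, because consecutive errors share innovations. If an irrelevant predictor is persistent too, its chance correlation with the errors in the training sample partly reappears in the held-out fold.

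The following heuristic shows why even a small effect of this kind matters. Take the penalty $\tau/\sqrt T$ with $\tau$ large. An irrelevant predictor that enters the model typically only just passes the threshold, and receives a coefficient of order $1/(\tau\sqrt T)$. Its cost in mean squared error is of order $1/(\tau^2T)$. Its covariance with the held-out errors is, on average, a fraction $\kappa$ of the threshold, so cross-validation credits it with a gain of order $\kappa/T$. For any $\kappa>0$, the gain exceeds the cost once $\tau$ is large enough.

### 1.3 Goals and contributions

Our goal is to decide which fold schemes give consistent forecasts, under the Gaussian assumptions of section 2.2 and with the number of predictors proportional to $T$.

Theorem 1 proves inconsistency whenever an explicit leakage coefficient is bounded below by a positive constant, for every fold and almost every predictor. It allows cross-sectional dependence, strong factors, estimated principal components and lags of the target. Theorem 2 proves consistency when the fold label changes only $o(T)$ times. Under positive persistence, these combine into a necessary and sufficient condition on the block length (Theorem 3). In particular, no fixed block length is enough, even one much longer than the horizon. Theorem 4 shows by example that the loss can be arbitrarily large.

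### 1.4 Layout

Section 2 gives the model, the assumptions and the general theorems. Section 3 treats the EFAVAR and the long-horizon example, and section 4 concludes. The appendix contains the proofs.

## 2 Economic framework

### 2.1 Models

Let $W_t\in\mathbb R^N$ collect all candidate predictors, including lags. The direct forecasting equation is

$$y_{t+h}=\beta'W_t+e_t,\qquad E(W_te_t)=0,\qquad t=1,\dots,T. \tag{1}$$

Thus $\beta$ is a projection coefficient, and later predictors may depend on $e_t$. All quantities may vary with $T$. We write

$$W_t=\chi_t+\xi_t, \tag{2}$$

where the common component $\chi_t$ and the idiosyncratic component $\xi_t$ are centered and jointly stationary. The case $\chi_t=0$ is allowed.

Put $\Sigma=E(W_tW_t')$ and $\sigma^2=Ee_t^2$. Let $\gamma_e(l)$ and $\gamma_j(l)$ be the lag-$l$ autocovariances of $e_t$ and $\xi_{jt}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|x\|_A^2=x'Ax$.

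### 2.2 Assumptions

The constants $C_0\ge1$, $\varrho\in(0,1)$, $K\ge2$ and $r\ge0$ do not depend on $T$. The dates are partitioned into folds $I_1,\dots,I_K$. An *estimation sample* is either the full sample or one of the complements $I_k^c$.

**Assumptions 1 (A.1)**

(a) $(W_t,e_t)$ is a centered stationary Gaussian process.

(b) If two finite sets of dates are at distance at least $l$, any linear combination of the process over the first has absolute correlation at most $C_0\varrho^l$ with any linear combination over the second.

(c) $\sigma^2\ge1/C_0$ and $Ey_{t+h}^2\le C_0$.

**Assumptions 2 (A.2)**

(a) $1/C_0\le N/T\le C_0$.

(b) The eigenvalues of $\Sigma$ are at least $1/C_0$, and $\max_j\Sigma_{jj}\le C_0$.

(c) $\operatorname{rank}\operatorname{Var}(\chi_t)=o(T)$ and $\|\operatorname{Var}(\xi_t)\|\le C_0$.

(d) $\|\beta\|_1=o(\sqrt T)$.

**Assumptions 3 (A.3)**

On an estimation sample $I$, the factor estimates are $\widehat F_t=M_I'W_t$, where the $N\times r$ matrix $M_I$ is computed from $(W_t)_{t\in I}$. There are a deterministic $U$ and invertible matrices $H_I$ such that

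$$U'\Sigma U=\mathrm I_r,\qquad \|U\|\le C_0/\sqrt T,\qquad \|\Sigma^{1/2}(M_IH_I-U)\|=o_p(T^{-1/2}).$$

**Assumptions 4 (A.4)**

(a) The folds are deterministic or independent of the data, and $|I_k|\ge T/C_0$.

(b) The penalty grid $\mathcal L\subset(0,\infty)$ is deterministic, $\log|\mathcal L|=o(T)$, and $\mathcal L$ meets $[\lambda,2\lambda]$ for every $\lambda\in[1/T,1]$.

*A.1(b)* is geometric $\rho^*$-mixing (Bradley (2005)). It is preserved by linear transformations and by stacking a fixed number of lags. *A.2* permits diverging eigenvalues of $\Sigma$. *A.3* is empty for the plain Lasso ($r=0$), and is verified for principal components in section 3.1.

### 2.3 Estimates

#### 2.3.1 The cross-validated forecast

On an estimation sample $I$, let $(\hat\theta,\hat a)$ minimize

$$\frac1{2|I|}\sum_{t\in I}\big(y_{t+h}-\theta'W_t-a'\widehat F_t\big)^2+\lambda\|\theta\|_1. \tag{3}$$

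Ties are broken by a measurable rule using that sample only. The forecast is $\hat w_I(\lambda)'W_t$, where $\hat w_I(\lambda)=\hat\theta+M_I\hat a$. Write $\Delta_I(\lambda)=\hat w_I(\lambda)-\beta$, and omit $I$ for the full sample.

On an independent draw from (1), the mean squared forecast error is $\sigma^2+R(\lambda)$, where

$$R(\lambda)=\|\Delta(\lambda)\|_\Sigma^2.$$

The cross-validation criterion is

$$CV(\lambda)=\frac1T\sum_{k=1}^K\sum_{t\in I_k}\big(y_{t+h}-\hat w_{I_k^c}(\lambda)'W_t\big)^2. \tag{4}$$

Let $\hat\lambda\in\mathcal L$ be any function of the sample and the folds with $CV(\hat\lambda)\le\min_{\mathcal L}CV+o_p(1)$. We call the forecast *consistent* if $R(\hat\lambda)\xrightarrow{p}0$.

**Proposition 1.** Under *A.1–A.4*, there is a deterministic sequence $\lambda_T\in\mathcal L$ with $R(\lambda_T)\xrightarrow{p}0$.

Any inconsistency is therefore caused by the tuning.

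#### 2.3.2 Inconsistency

Define the leakage coefficient of predictor $j$ and fold $k$ by

$$\kappa_{jk}=\sum_{l\ne0}\pi_k(l)\gamma_e(l)\gamma_j(l),\qquad \pi_k(l)=\frac{\#\{t\in I_k:\ t-l\in I_k^c\}}{T}. \tag{5}$$

**Theorem 1.** Suppose that *A.1–A.4* hold. Suppose also that, for some constant $\kappa>0$, we have $\min_k\kappa_{jk}\ge\kappa$ for all but $o(N)$ predictors. Then there is $c>0$ such that, with probability tending to one,

(a) $CV(\hat\lambda)\le\sigma^2-c$;

(b) $R(\hat\lambda)\ge c$ and $T^{-1}\sum_t\big(W_t'\Delta(\hat\lambda)\big)^2\ge c$;

(c) $\|\Delta(\hat\lambda)\|_1\ge c\sqrt T$, and the final fit selects at least $cT$ predictors.

The conclusions also hold if the full-sample factor estimates are used in every fold.

By *random folds* we mean a uniformly random partition into folds whose sizes differ by at most one. For these, $\pi_k(l)\xrightarrow{p}(K-1)/K^2$ for each $l\ne0$. Theorem 1 then applies as soon as

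$$\sum_{l\ge1}\gamma_e(l)\gamma_j(l)$$

is bounded below by a positive constant, however small, for all but $o(N)$ predictors.

#### 2.3.3 Consistency and the exact condition

**Theorem 2.** Under *A.1–A.4*, the cross-validated forecast is consistent in each of the following cases.

(a) The number of $t$ for which $t$ and $t+1$ lie in different folds is $o(T)$.

(b) The processes $(e_t)$ and $(W_t)$ are independent, and $W_t$ is serially independent.

(c) These processes are independent, $e_t$ is serially independent, and the eigenvalues of the spectral density of $\Sigma^{-1/2}W_t$ are bounded away from zero.

Cases (b) and (c) allow random folds and have zero leakage. Thus the positive constant $\kappa$ in Theorem 1 cannot be replaced by zero.

A *block scheme* cuts the sample into at least $2K$ consecutive blocks of length $\ell_T$, the last possibly shorter. The blocks are dealt to the folds as evenly as possible, in rotation or uniformly at random. Random folds are the case $\ell_T=1$.

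We say that the model has *positive persistence* if, with the minimum taken over some set of $N-o(N)$ predictors,

$$\liminf_T\min_j\gamma_e(1)\gamma_j(1)>0,\qquad \liminf_T\min_j\gamma_e(l)\gamma_j(l)\ge0\quad\text{for each }l\ge2. \tag{6}$$

**Theorem 3.** Suppose that *A.1–A.4* and (6) hold, and that the folds come from a block scheme. Then the cross-validated forecast is consistent if and only if $\ell_T\to\infty$. If $\ell_T$ is bounded, all conclusions of Theorem 1 hold.

## 3 Results for two forecasting models

### 3.1 The factor-augmented vector autoregression

Consider $n$ series $X_t$, with $n/T$ bounded away from zero and infinity, and a fixed number $r$ of factors:

$$\begin{aligned}
X_t&=\Lambda F_t+u_t,\qquad F_t=\Theta F_{t-1}+\eta_t,\qquad u_t=\Gamma u_{t-1}+\epsilon_t,\\
y_t&=A'F_{t-1}+B'X_{t-1}+by_{t-1}+\varepsilon_t.
\end{aligned} \tag{7}$$

Since $X_t=\Lambda F_t-\Gamma\Lambda F_{t-1}+\Gamma X_{t-1}+\epsilon_t$, this has the EFAVAR form of Pang (2016), with static factors $(F_t,F_{t-1})$. We take the stationary solution and assume the following.

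* The three innovations are independent Gaussian white noises, with covariance eigenvalues bounded away from zero and infinity.
* $\Theta$ is fixed and stable, $A$ and $b\in(0,1)$ are fixed, and $\|B\|_1$ is bounded.
* $\Gamma$ is diagonal, with entries in a fixed compact subset of $(0,1)$.
* The loadings are bounded, and $\Lambda'\Lambda/n$ has a positive definite limit.
* The entries of $\Theta,\Lambda,A,B$ and of the innovation covariances are nonnegative.

The last condition is used only to obtain (6). Let $W_t$ contain $(X_{t-i},y_{t-i})$ for $0\le i<p$, with $p$ fixed. Let the factor estimates be the first $r$ principal components of $X_t$ on the estimation sample.

**Corollary 1.** In model (7), *A.1–A.3* hold for every fixed $h\ge1$, and (6) holds for every fixed $h\ge2$. Hence, for $h\ge2$ and a grid satisfying *A.4(b)*, a block scheme is consistent if and only if $\ell_T\to\infty$.

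Suppose further that $p=1$, $h\ge2$ and the folds are random. Then there is $c>0$ such that the forecast $\hat w(\hat\lambda)'W_{T+h}$, issued at the last observed date, differs from the conditional mean of $y_{T+2h}$ given the state by at least $c$, with probability at least $1/2-o(1)$.

### 3.2 The size of the loss

The constant in Theorem 1 may be very small when the leakage is weak. To see what strong persistence can do, consider an unpredictable long-horizon target,

$$y_{t+h}=e_t=h^{-1/2}\sum_{i=1}^h\varepsilon_{t+i}, \tag{8}$$

with independent standard normal $\varepsilon_t$. Let the predictors be independent stationary Gaussian AR(1) series with unit variance and coefficient $\rho$, independent of $(\varepsilon_t)$. The best forecast is zero, and its mean squared error is one.

**Theorem 4.** In model (8), let $N/T\to\psi\in(1,\infty)$. Use the plain Lasso, random folds and a grid satisfying *A.4(b)*. There are $h_0,c,C>0$, depending only on $K$ and $\psi$, such that for every fixed $h\ge h_0$ and $\rho\in[1-1/h,1)$, with probability tending to one,

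$$CV(\hat\lambda)\le\frac Ch,\qquad R(\hat\lambda)\ge\frac{c}{h^2(1-\rho)}.$$

Take $h$ large and then $\rho$ close to one. Cross-validation reports almost perfect predictability, while the excess risk on an independent draw is as large as we please.

## 4 Conclusions

In the stationary Gaussian setting studied here, random folds make the cross-validated Lasso inconsistent under any fixed degree of positive persistence. Adding estimated factors does not prevent this. Among block schemes, a diverging block length is necessary and sufficient, so $K$ contiguous folds are a valid replacement.

Our results do not cover $N/T\to\infty$, a growing number of folds, or non-Gaussian data. They also leave open the validity of random folds for one-step forecasts when lags of the target are among the predictors.

## Appendix: Proofs

We write "whp" for "with probability tending to one", and condition on the folds. Unless stated otherwise, $c$ and $C$ depend only on $C_0,\varrho,K,r$. A quantity is *fixed* if it is deterministic and stays in a compact subset of $(0,\infty)$. Terms $o_p(1)$ may depend on fixed quantities.

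Replacing $M_I$ by $M_IH_I$ does not change the fit, so we take $H_I=\mathrm I_r$. Define

$$\lambda=\frac{\tau}{\sqrt T},\qquad |x|_1=\frac{\|x\|_1}{\sqrt T},\qquad \widehat\Sigma_I=\frac1{|I|}\sum_{t\in I}W_tW_t',\qquad g_I=\frac1{|I|}\sum_{t\in I}W_te_t.$$

By *A.2*, $|x|_1\le C\|x\|\le C\|x\|_\Sigma$. We drop the subscript $I$ when the sample is clear. Up to a constant, (3) equals

$$\mathcal Q(\theta,a)=\tfrac12\|\Delta\|_{\widehat\Sigma}^2-g'\Delta+\tau|\theta|_1,\qquad \Delta=\theta+Ma-\beta.$$

Let $\operatorname{soft}(x,\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+$, applied coordinatewise. We use four standard facts about a Gaussian vector $Y\in\mathbb R^m$ with covariance $V$.

* **(G1)** If $Y$ is centered and $\|V\|\le C$, then $\Pr(|\|Y\|^2-\operatorname{tr}V|>\epsilon m)\le2e^{-c\epsilon^2m}$ for $0<\epsilon\le1$.
* **(G2)** If $Y$ is centered and lists the entries of a matrix with at most $CT$ rows and columns, that matrix has norm at most $C\sqrt{T\|V\|}$ whp.
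* **(G3)** For locally Lipschitz $f$ and $q\in\{2,6\}$, $E|f(Y)-Ef(Y)|^q\le C\|V\|^{q/2}E\|\nabla f(Y)\|^q$ (Pisier (1986)).
* **(G4)** If $V\succeq s^2\mathrm I$ with $s>0$, then $\Pr(\|Y\|^2\le s^2m/2)\le e^{-cm}$, whatever the mean. This follows from Anderson's inequality.

Let $z_t=(\Sigma^{-1/2}W_t,\ e_t/\sigma)$. It has identity covariance, and $\|Ez_tz_{t-l}'\|\le C_0\varrho^{|l|}$ by *A.1(b)*. Hence the stacked vector $(z_t)_{t\le T}$ has covariance of norm at most $C$.

**Lemma 1** Let $I$ be deterministic with $|I|\ge cT$, and let $\epsilon\le1/2$ be fixed. Then whp, for all $x$,

(a) $\big|\|x\|_{\widehat\Sigma}^2-\|x\|_\Sigma^2\big|\le\epsilon\|x\|_\Sigma^2+C\epsilon^{-2}|x|_1^2$;

(b) $|g'x|\le\epsilon\|x\|_\Sigma+C\sqrt{\log(1/\epsilon)}\,|x|_1$;

(c) $\|x\|_{\widehat\Sigma}\le C\|x\|_\Sigma$.

*Proof:* Part (c) follows from (G2). Let $m=\lfloor c_1\epsilon^2T/\log(1/\epsilon)\rfloor$. For each support $S$ of size $m$, apply (G1) to $(u'z_t)_{t\in I}$, with $u$ in a $1/4$-net of the unit sphere of $\{\Sigma^{1/2}x:\operatorname{supp}x\subset S\}\oplus\mathbb R$. There are at most $9^{m+1}(eN/m)^m$ points in all. For small $c_1$, a union bound gives whp, for all $m$-sparse $x$,

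$$|x'(\widehat\Sigma-\Sigma)x|\le\epsilon\|x\|_\Sigma^2,\qquad |g'x|\le\epsilon\|x\|_\Sigma.$$

We extend this by Maurey's sampling argument, as in Oliveira (2016). Given $x\neq0$, let $x^*$ be the average of $m$ independent vectors, each equal to $\|x\|_1\operatorname{sign}(x_j)$ times the $j$th basis vector with probability $|x_j|/\|x\|_1$. Then $x^*$ is $m$-sparse and has mean $x$.

For $A=\epsilon\Sigma\pm(\widehat\Sigma-\Sigma)$ we have $A_{jj}\le2\epsilon C_0$. Taking expectations over $x^*$ only,

$$0\le E(x^{*\prime}Ax^*)\le(1-1/m)\,x'Ax+2\epsilon C_0\|x\|_1^2/m,$$

which gives (a). Similarly, $|g'x|\le\epsilon E\|x^*\|_\Sigma\le\epsilon(\|x\|_\Sigma^2+C_0\|x\|_1^2/m)^{1/2}$, which gives (b). □

**Lemma 2** On any estimation sample the following hold whp.

(a) Simultaneously for all $\tau>0$,

$$|\hat\theta|_1\le C/\tau,\qquad \|\hat a\|\le C(1+\|\hat\theta\|_1),$$

$$\|M\hat a\|+|\Delta|_1\le C|\hat\theta|_1+o(1),\qquad \|\Delta\|_\Sigma\le C(1+|\Delta|_1).$$

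(b) For every sufficiently large fixed $\tau$, $\ \|\Delta\|_\Sigma^2+|\hat\theta|_1\le e^{-c\tau^2}$.

*Proof:* Comparing (3) with its value at zero gives $\tau|\hat\theta|_1\le C$ and $\|\Delta\|_{\widehat\Sigma}\le C$.

The vector $\hat a$ is the least squares coefficient of $y_{t+h}-\hat\theta'W_t$ on $\widehat F_t$. Thus $\|M\hat a\|_{\widehat\Sigma}\le C+\|\hat\theta\|_{\widehat\Sigma}\le C(1+\|\hat\theta\|_1)$. By *A.3*, (G1) and Lemma 1(c), $M'\widehat\Sigma M\xrightarrow{p}\mathrm I_r$, and $\|M\|\le C/\sqrt T$ whp. Together with $|\beta|_1=o(1)$, these give the second and third bounds. The fourth follows from Lemma 1(a) with $\epsilon=1/2$, which yields

$$\|\Delta\|_\Sigma\le C\big(\|\Delta\|_{\widehat\Sigma}+|\Delta|_1\big). \tag{9}$$

For (b), comparison with $(\beta,0)$ gives

$$\tfrac12\|\Delta\|_{\widehat\Sigma}^2+\tau|\hat\theta|_1\le g'\Delta+\tau|\beta|_1. \tag{10}$$

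Use Lemma 1(b) with $\epsilon=e^{-c_2\tau^2}$. For small $c_2$ and large $\tau$, part (a) and (9) bound the right side by $C\epsilon\|\Delta\|_{\widehat\Sigma}+\frac\tau2|\hat\theta|_1+o(1)$. Hence $\|\Delta\|_{\widehat\Sigma}^2+\tau|\hat\theta|_1\le C\epsilon^2$, and (9) finishes the proof. □

**Proposition 1**

*Proof:* For each large constant $\bar\tau$, the grid eventually contains a point with $\tau\in[\bar\tau,2\bar\tau]$. Apply Lemma 2(b), and let $\bar\tau$ grow sufficiently slowly. □

Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $C_0$. By *A.2(c)* and the minimax principle, $\operatorname{rank}P=o(T)$. Let $\Sigma_0$ be obtained from $\Sigma$ by lowering those eigenvalues to $C_0$. Write $e=(e_1,\dots,e_T)$. The next lemma removes both the common component and the feedback from errors to predictors.

**Lemma 3** On an extended probability space there are vectors $G_I$, indexed by the folds and the estimation samples, which given $e$ are jointly centered Gaussian and satisfy:

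(a) $\sup_{x\ne0}|(g_I-G_I)'x|/\|x\|_\Sigma=o_p(1)$;

(b) whp, the eigenvalues of $T\operatorname{Var}(G_I\mid e)$ lie in $[c,C]$;

(c) for each $k$,

$$\frac1N\sum_j\left|T\operatorname{Cov}(G_{I_k,j},G_{I_k^c,j}\mid e)-\frac{T^2\kappa_{jk}}{|I_k||I_k^c|}\right|=o_p(1).$$

*Proof:* Put $x_t=\Sigma^{-1/2}W_t$. Write $e=\Gamma_e^{1/2}\zeta$, with $\Gamma_e=\operatorname{Var}(e)$ and $\zeta$ standard normal. Decompose $x_t=L_t\zeta+x_t^\perp$, with $(x_t^\perp)$ independent of $\zeta$. Take a further independent copy $\tilde\zeta$ of $\zeta$, and set $\tilde x_t=L_t\tilde\zeta+x_t^\perp$. Then $(\tilde x_t)$ has the law of $(x_t)$ and is independent of $e$. Define

$$\tilde g_I=\frac1{|I|}\sum_{t\in I}\tilde x_te_t,\qquad G_I=\Sigma_0^{1/2}\tilde g_I.$$

(1). Show (a). The stacked vector $(L_t\zeta)_{t\le T}$ has covariance of rank at most $T$ and norm at most $C$. Therefore $\sum_t\|L_t\|_F^2\le CT$, where $\|\cdot\|_F$ is the Frobenius norm.

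The $j$th coordinate of $\sum_{t\in I}(x_t-\tilde x_t)e_t$ has the form $\zeta'A_j(\zeta-\tilde\zeta)$, with $\sum_j\|A_j\|_F^2\le C\sum_t\|L_t\|_F^2$. Moreover $\operatorname{tr}A_j=\sum_{t\in I}E(x_{jt}e_t)=0$, so this coordinate has second moment at most $3\|A_j\|_F^2$. It follows that

$$E\|\Sigma^{-1/2}g_I-\tilde g_I\|^2\le C/T.$$

Also $E\|P\tilde g_I\|^2\le C\operatorname{rank}(P)/T\to0$. The vector $(\Sigma^{1/2}-\Sigma_0^{1/2})x$ lies in the range of $P$ and has norm at most $\|x\|_\Sigma$. These facts give (a).

(2). Show (b). Let $\Phi(l)$ be the autocovariance matrix of $\Sigma_0^{1/2}x_t$, so that $\|\Phi(l)\|\le C\varrho^{|l|}$. Then

$$T\operatorname{Cov}(G_I,G_J\mid e)=\frac{T^2}{|I||J|}\sum_l\Big(\frac1T\sum_{t\in I,\ t-l\in J}e_te_{t-l}\Big)\Phi(l). \tag{11}$$

Each bracket has variance at most $C/T$. So (11) differs from its expectation by $o_p(1)$ in norm, and the upper bound follows.

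For the lower bound, let $f_e(\omega)=\sum_l\gamma_e(l)e^{il\omega}$. Let $\mu(\epsilon)$ be the supremum over $T$ of the normalized Lebesgue measure of $\{f_e<\epsilon\}$. The functions $f_e$ lie in a set, compact in the uniform norm, of real-analytic functions with mean at least $1/C_0$. No such function vanishes on a set of positive measure, so $\mu(\epsilon)\to0$ as $\epsilon\to0$.

We have $\Gamma_e\succeq\epsilon(\mathrm I-\Pi)$, where $\Pi\succeq0$ is the Toeplitz matrix with symbol $1\{f_e<\epsilon\}$. For a unit vector $v$, let $\Gamma_v$ be the covariance of $(v'\Sigma_0^{1/2}x_t)_{t\in I}$. Its diagonal entries are at least $1/C_0$ and its norm is at most $C$. With $J=I$, the expectation of (11) in direction $v$ is

$$\frac{T}{|I|^2}\operatorname{tr}\big((\Gamma_e)_{II}\Gamma_v\big)\ge\frac{\epsilon T}{|I|}\big(1/C_0-C\mu(\epsilon)\big).$$

A small constant $\epsilon$ gives (b).

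(3). Show (c). The vector $\Sigma_0^{1/2}x_t-\xi_t=(\Sigma_0^{1/2}-\Sigma^{1/2})x_t+\chi_t$ has covariance of rank $o(T)$ and norm at most $4C_0$, hence of trace $o(T)$. By Cauchy–Schwarz, $\sum_j\sup_l|\Phi(l)_{jj}-\gamma_j(l)|=o(T)$. Insert this in the expectation of (11). □

From now on, Gaussian calculations with the $G_I$ are conditional on $e$, on the event in Lemma 3(b). By (G3), a function of $G_I$ with a fixed Lipschitz constant is within $O_p(T^{-1/2})$ of its mean. If $f:\mathbb R^N\to\mathbb R^N$ is such a function and is odd, then $E(u'f(G_I))^2=O(\|u\|^2/T)$ for deterministic $u$. Consequently $\|f(G_I)\|=O_p(1)$, and by *A.3*,

$$\|Pf(G_I)\|=o_p(1),\qquad \|M'f(G_I)\|=o_p(T^{-1/2}). \tag{12}$$

**Lemma 4** For each constant $\tau_1>0$ there is $c(\tau_1)>0$ with the following property. On any estimation sample, whp and simultaneously for all $\tau\le\tau_1$, each of $\|\Delta\|_{\widehat\Sigma}$, $\|\Delta\|_\Sigma$, $|\Delta|_1$ and $|\operatorname{supp}\hat\theta|/T$ is at least $c(\tau_1)$.

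*Proof:* Constants here may depend on $\tau_1$. Let $v=\operatorname{soft}(G,\tau_1/\sqrt T)$ and $x=v-Pv$. By Lemma 3(b) and concentration, $c\le\|v\|\le C$ whp. By (12), $\|x-v\|=o_p(1)$. Also $\|x\|_{\widehat\Sigma}\le C\|x\|_\Sigma\le C$.

The optimality conditions give $\|g-\widehat\Sigma\Delta\|_\infty\le\tau_1/\sqrt T$. Therefore

$$x'\widehat\Sigma\Delta\ge g'x-\tau_1|x|_1=G'v-\tau_1|v|_1+o_p(1)=\|v\|^2+o_p(1).$$

Thus $\|\Delta\|_{\widehat\Sigma}\ge c$, and $\|\Delta\|_\Sigma\ge c$ by Lemma 1(c).

Next, (10) and Lemmas 1(b) and 2(a) give

$$c\le C\epsilon+C\sqrt{\log(1/\epsilon)}\,|\Delta|_1+o(1).$$

A small $\epsilon$ yields $|\Delta|_1\ge c$, and then $|\hat\theta|_1\ge c$ by Lemma 2(a). Finally,

$$\|\hat\theta\|\le\|\Delta\|+\|\beta\|+\|M\hat a\|\le C(1+|\hat\theta|_1)\le C|\hat\theta|_1,$$

so $|\operatorname{supp}\hat\theta|\ge\|\hat\theta\|_1^2/\|\hat\theta\|^2\ge cT$. □

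We now fix a fold $k$ and a large fixed $\tau$, and construct an approximate solution of the Lasso on $I_k^c$. Write $G=G_{I_k^c}$ and $G^*=G_{I_k}$, and let $D$ be the diagonal part of $\Sigma_0$. Define

$$p_j=\Pr(|G_j|>\lambda\mid e),\qquad \delta=\frac1T\sum_jp_j,\qquad \mathcal K_k=\frac{T}{|I_k||I_k^c|}\sum_j\frac{\kappa_{jk}p_j}{D_{jj}}.$$

By Lemma 3(b), $e^{-C\tau^2}\le\delta\le e^{-c\tau^2}$. In particular, any $o_p(1)$ term is whp smaller than $\delta\tau^{-4}$. Set

$$v=\operatorname{soft}(G,\lambda),\qquad \theta^\circ=D^{-1}v,\qquad \phi=(\Sigma_0-D)\theta^\circ,$$

$$m_j=(\lambda-|G_j|)_+,\qquad \nu_j=\operatorname{soft}(\phi_j,m_j/2),\qquad \bar z=(G-v)-(\phi-\nu),$$

and let $\mathcal N=\{j:m_j\le1/(\tau\sqrt T)\}$. Since $m_j=0$ on the support of $\theta^\circ$, that support lies in $\mathcal N$, and

$$\Sigma_0\theta^\circ-G=\nu-\bar z,\qquad |\bar z_j|\le\lambda-m_j/2,\qquad \bar z'\theta^\circ=\lambda\|\theta^\circ\|_1. \tag{13}$$

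These are the Lasso optimality conditions, up to the remainder $\nu$. The vectors $\theta^\circ,\nu,\bar z$ are odd Lipschitz functions of $G$.

**Lemma 5** With $C$ independent of $\tau$, whp,

(a) $\|\theta^\circ\|^2\le C\delta/\tau^2$, $\ |\theta^\circ|_1\le C\delta/\tau$ and $|\mathcal N|\le C\delta T$;

(b) $\|\nu\|^2\le C\delta/\tau^4$;

(c) $G^{*\prime}\theta^\circ=\mathcal K_k+o_p(1)$.

*Proof:* The norms in (a) and (b) are Lipschitz functions of $G$. So is $T^{-1}\sum_j\min\{1,(2-\tau\sqrt T\,m_j)_+\}$, which bounds $|\mathcal N|/T$. By (G3), $G^{*\prime}\theta^\circ$ has variance $O(1/T)$. It therefore suffices to consider expectations.

Part (a) follows from the Gaussian tail bounds

$$\Pr\Big(|G_j|>\lambda+\frac u{\sqrt T}\Big)\le e^{-c\tau u}p_j\quad(u\ge0),\qquad \Pr\Big(|G_j|>\lambda-\frac2{\tau\sqrt T}\Big)\le Cp_j.$$

Stein's identity gives $E(G_j^*v_j)=\operatorname{Cov}(G_j^*,G_j)\,p_j$. With Lemma 3(c), this proves (c).

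For (b), write $\phi=\Xi v$, where $\Xi=(\Sigma_0-D)D^{-1}$ has zero diagonal and bounded norm. Let $E_j=\{|G_j|>(1-\omega)\lambda\}$, for a small constant $\omega>0$ chosen below.

(1). Outside $E_j$. Here $m_j\ge\omega\lambda$, so $\nu_j^2\le C\lambda^{-4}\phi_j^6$. Since $\phi_j$ has mean zero, (G3) gives

$$E\phi_j^6\le\frac C{T^3}E\Big(\sum_i\Xi_{ji}^2\,1\{|G_i|>\lambda\}\Big)^3\le\frac C{T^3}\sum_i\Xi_{ji}^2p_i.$$

Summing over $j$ gives $\sum_jE(\nu_j^21_{E_j^c})\le C\delta/\tau^4$.

(2). On $E_j$. Given $G_j$, the coordinate $G_i$ is Gaussian with mean $\alpha_{ji}G_j$, where $\sum_i\alpha_{ji}^2\le C$. Put $q_i=\Pr(|G_i|>\lambda\mid G_j)$. By (G3),

$$\operatorname{Var}(\phi_j\mid G_j)\le CT^{-1}\sum_i\Xi_{ji}^2q_i.$$

For a centered normal $Y$, the map $\mu\mapsto E\operatorname{soft}(\mu+Y,\lambda)$ is odd, and its derivative $\Pr(|\mu+Y|>\lambda)$ increases with $|\mu|$. Hence $|E(v_i\mid G_j)|\le|\alpha_{ji}G_j|q_i$. By Cauchy–Schwarz, $\{E(\phi_j\mid G_j)\}^2\le CG_j^2\sum_i\Xi_{ji}^2q_i$. Therefore

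$$E(\nu_j^21_{E_j})\le\frac CT\sum_{i\ne j}\Xi_{ji}^2\,E\big[(1+TG_j^2)\,1_{E_j}1\{|G_i|>\lambda\}\big]. \tag{14}$$

Let $s^2=T\max(\operatorname{Var}G_i,\operatorname{Var}G_j)$. The parallelogram identity and Lemma 3(b) give $T\operatorname{Var}(G_i\pm G_j)\le4s^2(1-c)$. The event in (14) requires $|G_i|+|G_j|>(2-\omega)\lambda$. For small $\omega$, its probability is thus at most $4\exp\{-(1+c)\tau^2/(2s^2)\}$.

On the other hand, $p_i+p_j\ge c\tau^{-1}\exp\{-\tau^2/(2s^2)\}$. All moments of $TG_j^2$ are bounded. Hölder's inequality, with an exponent close to one on the indicator, therefore bounds the expectation in (14) by $Ce^{-c\tau^2}(p_i+p_j)$. Summing over $j$ gives $Ce^{-c\tau^2}\delta\le C\delta/\tau^4$. □

**Lemma 6** For every sufficiently large fixed $\tau$, the fit $\Delta=\Delta_{I_k^c}(\lambda)$ satisfies, whp,

$$\left|\frac1{|I_k|}\sum_{t\in I_k}\big\{(e_t-W_t'\Delta)^2-e_t^2\big\}+2\mathcal K_k\right|\le\frac{C\delta}\tau,$$

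with $C$ independent of $\tau$.

*Proof:* Put

$$d=\Delta-\theta^\circ,\qquad S=\Delta'(\Sigma-\Sigma_0)\Delta\ge0,\qquad V=\sum_jm_j|\hat\theta_j|,$$

and $L^\circ=\frac12\|\theta^\circ\|_{\Sigma_0}^2-G'\theta^\circ+\lambda\|\theta^\circ\|_1$. We use Lemma 1(a) with $\epsilon=\tau^{-2}$.

(1). Upper bound on the objective. Take $a=0$ and $\theta=\beta+\theta^\circ-P\theta^\circ$. We have $\|\theta^\circ-P\theta^\circ\|_\Sigma\le\|\theta^\circ\|_{\Sigma_0}$, and $\|P\theta^\circ\|=o_p(1)$ by (12). Lemmas 1(a), 3(a) and 5(a) give

$$\mathcal Q(\hat\theta,\hat a)\le L^\circ+C\delta\tau^{-4}+C\tau^2\delta^2+o_p(1)\le L^\circ+C\delta\tau^{-4}. \tag{15}$$

(2). Lower bound on the objective. By Lemma 2, $C\tau^4|\Delta|_1^2\le\tau^{-3}|\hat\theta|_1+o(1)$ for large $\tau$. Lemmas 1(a) and 3(a) then give

$$\mathcal Q(\hat\theta,\hat a)\ge\tfrac12S+\tfrac12\|\Delta\|_{\Sigma_0}^2-G'\Delta+\lambda\|\hat\theta\|_1-\tau^{-2}\|\Delta\|_\Sigma^2-\tau^{-3}|\hat\theta|_1-o_p(1).$$

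Expanding around $\theta^\circ$ and using (13),

$$\tfrac12\|\Delta\|_{\Sigma_0}^2-G'\Delta=L^\circ+\tfrac12\|d\|_{\Sigma_0}^2+\nu'd-\bar z'\Delta.$$

Now $|\bar z'\beta|\le\tau|\beta|_1=o(1)$. Also $\bar z'M\hat a=o_p(1)$, by (12) and $\|\hat a\|\le C\sqrt T$. Thus (13) gives $\lambda\|\hat\theta\|_1-\bar z'\Delta\ge V/2-o_p(1)$. Comparing with (15),

$$\tfrac12\big(S+\|d\|_{\Sigma_0}^2+V\big)\le\|\nu\|\|d\|+\tau^{-2}\|\Delta\|_\Sigma^2+\tau^{-3}|\hat\theta|_1+C\delta\tau^{-4}. \tag{16}$$

(3). Closeness to $\theta^\circ$. By the definition of $\mathcal N$, $|\hat\theta_{\mathcal N^c}|_1\le\tau V$. By Cauchy–Schwarz and Lemma 5(a),

$$|\hat\theta_{\mathcal N}|_1\le C\sqrt\delta\,\big(\|\Delta\|+\|M\hat a\|\big)+o(1).$$

Since $\|M\hat a\|\le C|\hat\theta|_1+o(1)$ and $\delta$ is small, we obtain

$$|\hat\theta|_1\le2\tau V+C\sqrt\delta\,\|d\|+C\delta/\tau.$$

Moreover, $\|\Delta\|_\Sigma^2\le S+C\|d\|^2+C\delta/\tau^2$. Insert these two bounds and Lemma 5(b) in (16). For large $\tau$, the terms in $S$, $V$ and $\|d\|$ are absorbed by the left side, leaving $S+\|d\|^2+V\le C\delta\tau^{-4}$. Consequently,

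$$\|\Delta\|_\Sigma^2\le C\delta/\tau^2,\qquad \|M\hat a\|\le C\delta/\tau,\qquad |\hat\theta_{\mathcal N^c}|_1\le C\delta/\tau^3. \tag{17}$$

(4). The held-out fold. The average in the lemma equals $\|\Delta\|_{\widehat\Sigma_{I_k}}^2-2g_{I_k}'\Delta$. Its first term is at most $C\delta/\tau^2$. By Lemmas 3(a) and 5(c), $g_{I_k}'\Delta=\mathcal K_k+G^{*\prime}d+o_p(1)$. It remains to bound $G^{*\prime}d$.

Write $d=M\hat a+d_1$, with $d_1=\hat\theta-\beta-\theta^\circ$. Since $\|G^*\|\le C$ whp, (17) gives $|G^{*\prime}M\hat a|\le C\delta/\tau$. Furthermore,

$$\|d_1\|\le C\sqrt\delta/\tau^2,\qquad |d_1|_1\le C\sqrt\delta\,\|d_1\|+|\hat\theta_{\mathcal N^c}|_1+o(1)\le C\delta/\tau^2.$$

For a large constant $C_1$, Lemma 3(b) and concentration give $\|\operatorname{soft}(G^*,C_1\lambda)\|\le\sqrt\delta$ whp. Hence

$$|G^{*\prime}d_1|\le C_1\tau|d_1|_1+\sqrt\delta\,\|d_1\|\le C\delta/\tau.\qquad\square$$

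**Theorem 1**

*Proof:* Let $\hat\sigma^2=T^{-1}\sum_te_t^2=\sigma^2+o_p(1)$. The $\kappa_{jk}$ are uniformly bounded, so the hypothesis gives $\mathcal K_k\ge c\kappa\delta-o(1)$ for each fold.

Choose a constant $\bar\tau$ so large that Lemma 6 applies and $C/\bar\tau\le c\kappa/2$. Take a grid point with $\tau\in[\bar\tau,2\bar\tau]$. By Lemma 6, the average for each fold is whp at most $-c\kappa e^{-C\bar\tau^2}$. Hence there is $c_*>0$ such that, whp,

$$CV(\hat\lambda)\le\hat\sigma^2-c_*. \tag{18}$$

This proves (a).

By Lemmas 1(b) and 2(a), whp and simultaneously for all $\tau\ge\tau_1\ge1$,

$$CV(\lambda)-\hat\sigma^2\ge-2\max_k|g_{I_k}'\Delta_{I_k^c}(\lambda)|\ge-C\epsilon-\frac{C\sqrt{\log(1/\epsilon)}}{\tau_1}-o(1).$$

Choose $\epsilon$ and then $\tau_1$ so that the right side exceeds $-c_*/2$. By (18), $\sqrt T\hat\lambda\le\tau_1$ whp. Lemma 4 on the full sample gives (b) and (c).

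The argument used only the closeness of $M_I$ to $U$, and not the sample from which $M_I$ is computed. This proves the last assertion. □

**Theorem 2**

*Proof:* (1). We show that, uniformly over $k$ and $\lambda\in\mathcal L$, with $\Delta=\Delta_{I_k^c}(\lambda)$,

$$\frac1T\sum_{t\in I_k}\big\{(e_t-W_t'\Delta)^2-e_t^2\big\}\ge c\|\Delta\|_\Sigma^2-o_p(1). \tag{19}$$

In case (a), let $J$ consist of the dates of $I_k$ at distance at least $l_T$ from $I_k^c$. If $l_T\to\infty$ slowly enough, then $|I_k\setminus J|=o(T)$. The dates in $I_k\setminus J$ contribute at least $-T^{-1}\sum_{I_k\setminus J}e_t^2=-o_p(1)$.

Let $Z$ have rows $z_t'$, $t\in J$, and let $\bar Z$ be its conditional mean given $(z_t)_{t\in I_k^c}$. By *A.1(b)*, the covariance of the entries of $\bar Z$ has norm at most $C\varrho^{2l_T}$. Replacing $\bar Z$ by an independent copy gives a matrix $\widetilde Z$ that has the law of $Z$ and is independent of the training sample. By (G2), $\|Z-\widetilde Z\|=o_p(\sqrt T)$.

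Apply (G1) to $\widetilde Zu$, with $u=(-\Sigma^{1/2}\Delta,\sigma)$, conditionally on the training sample. Since $\log|\mathcal L|=o(T)$, a union bound gives, uniformly on the grid,

$$\frac1{|J|}\sum_{t\in J}(e_t-W_t'\Delta)^2=(1+o_p(1))\big(\sigma^2+\|\Delta\|_\Sigma^2\big).$$

This proves (19) in case (a).

In cases (b) and (c), condition on $e$ and the training predictors. The vector $(W_t'\Delta)_{t\in I_k}$ is then Gaussian with covariance at least $c\|\Delta\|_\Sigma^2\mathrm I$. By (G4), its squared norm is whp at least $cT\|\Delta\|_\Sigma^2$ throughout the grid.

In case (b), $\sum_{I_k}e_tW_t'\Delta$ is centered Gaussian under the same conditioning. In case (c), it is centered Gaussian given all predictors and the training errors. In both cases its conditional variance is whp at most $CT\|\Delta\|_\Sigma^2$. A union bound shows that it is $o_p(T)\|\Delta\|_\Sigma$ uniformly on the grid, and (19) follows.

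(2). By Lemmas 2(b) and 1(c), for each large constant $\bar\tau$ we have $\min_{\mathcal L}CV\le\hat\sigma^2+Ce^{-c\bar\tau^2}$ whp. Hence $CV(\hat\lambda)\le\hat\sigma^2+o_p(1)$. By (19), $\|\Delta_{I_k^c}(\hat\lambda)\|_\Sigma=o_p(1)$ for each $k$. Lemma 4 then forces $\sqrt T\hat\lambda\xrightarrow{p}\infty$.

(3). It remains to pass to the full sample. Let $(\theta_1,a_1)$ be the fit on $I=I_1^c$ at $\hat\lambda$, with error $\Delta_1$. Its optimality conditions give

$$\hat\lambda\|\theta_1\|_1=(\beta+\Delta_1)'(g_I-\widehat\Sigma_I\Delta_1)=o_p(1),$$

since $\beta'g_I=o_p(1)$, $\|\beta\|_\Sigma\le C$ and $\|\Delta_1\|_\Sigma=o_p(1)$. By Lemma 2(a), $\|a_1\|=o_p(\sqrt T)$, so *A.3* gives $\|(M-M_I)a_1\|_\Sigma=o_p(1)$. Thus the full-sample objective satisfies $\mathcal Q(\theta_1,a_1)=o_p(1)$.

At the full-sample minimizer, therefore, $\frac12\|\Delta\|_{\widehat\Sigma}^2\le g'\Delta+o_p(1)$. Lemma 2(a) gives $|\Delta|_1=o_p(1)$ and $\|\Delta\|_\Sigma\le C$. Since $\epsilon$ in Lemma 1(b) is arbitrary, $g'\Delta=o_p(1)$. Now (9) gives $R(\hat\lambda)\xrightarrow{p}0$. □

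**Theorem 3**

*Proof:* If $\ell_T\to\infty$, the fold label changes at most $T/\ell_T$ times, and Theorem 2(a) applies.

If $\ell_T$ is bounded, then $\min_k\pi_k(1)$ is whp bounded away from zero. Since $|\gamma_e(l)\gamma_j(l)|\le C\varrho^{|l|}$, condition (6) gives $\kappa_{jk}\ge c\pi_k(1)-o(1)$ for all but $o(N)$ predictors, for some $c>0$. Theorem 1 applies. If $\ell_T$ merely fails to diverge, apply this along a subsequence. □

**Corollary 1**

*Proof:* Constants here depend on the model. The state $S_t=(F_t,u_t,y_t)$ is a VAR(1). Its transition matrix is block triangular, with diagonal blocks $\Theta,\Gamma,b$ and bounded off-diagonal blocks $(A+\Lambda'B)'$ and $B'$. Thus its autocovariances decay geometrically in norm, and its spectral density has eigenvalues in $[c,C]$, uniformly in $n$.

For combinations $\sum a_t'S_t$ and $\sum\tilde a_t'S_t$ over sets of dates at distance $l$, the covariance is at most $C\varrho^l\|a\|\|\tilde a\|$ in absolute value. Their variances are at least $c\|a\|^2$ and $c\|\tilde a\|^2$. Since $(W_t,e_t)$ is a linear function of $S_{t-p+1},\dots,S_{t+h}$, this proves *A.1(a,b)*. The remaining variance bounds in *A.1(c)* and *A.2(b)* follow from the same spectral bounds.

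For *A.2(c)*, let $\xi_t$ consist of the $u_{t-i}$, with zeros in the positions of the $y_{t-i}$.

Next, write

$$y_{t+h}=A_h'F_t+B_h'X_t+b^hy_t+e_t^0,\qquad B_h=\sum_{i=0}^{h-1}b^i\Gamma^{h-1-i}B,$$

where $e_t^0$ is orthogonal to the past of the state, and $\|A_h\|+\|B_h\|_1\le C$. Replacing $F_t$ by $(\Lambda'\Lambda)^{-1}\Lambda'X_t$ makes an $L^2$ error of order $n^{-1/2}$ and gives a coefficient vector $\beta_0$ with $\|\beta_0\|_1\le C$. Projecting that error on $W_t$ gives

$$\|\beta-\beta_0\|_\Sigma^2+E(e_t-e_t^0)^2\le C/n.$$

Hence $\|\beta\|_1\le C$, which proves *A.2(d)*.

For *A.3*, let $\widehat V$ contain the leading $r$ sample eigenvectors, and let $P_\Lambda$ project onto the columns of $\Lambda$. Whp, the common data matrix has $r$ singular values at least $cT$, while the idiosyncratic data matrix has norm at most $C\sqrt T$. Wedin's perturbation bound gives $\|(\mathrm I-P_\Lambda)\widehat V\|=O_p(T^{-1/2})$.

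Set $U=\Lambda(\Lambda'\operatorname{Var}(X_t)\Lambda)^{-1/2}$ and choose $H$ with $P_\Lambda\widehat VH=U$. Then $\|U\|+\|H\|\le C/\sqrt T$ whp. The matrix $\widehat VH-U$ is orthogonal to $\Lambda$ and has norm $O_p(1/T)$. Since $\operatorname{Var}(u_t)$ is bounded, *A.3* follows after padding with zeros.

The error $e_t^0$ is a moving average of the innovations with nonnegative coefficients. Its autocovariances are nonnegative, and for $h\ge2$ the first is at least $b\operatorname{Var}(\varepsilon_t)$. Each $u_{it}$ has autocovariances $\operatorname{Var}(u_{it})\Gamma_{ii}^{|l|}$. This proves (6), and Theorem 3 applies.

Finally, let $p=1$, and let $\Delta_X$ be the part of $\Delta(\hat\lambda)$ multiplying $X_t$. Theorem 1(c) and $\|\Delta\|\le C(1+|\Delta|_1)$ give $\|\Delta_X\|\ge c$ whp. The innovation $\epsilon_{T+h}$ is independent of the regression sample. Given all other innovations, $\Delta'W_{T+h}$ is therefore Gaussian with variance at least $c\|\Delta_X\|^2$. Since $\beta'W_{T+h}$ is within $O_p(n^{-1/2})$ of the conditional mean, the last assertion follows. □

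**Theorem 4**

*Proof:* Here $c$ and $C$ depend only on $K$ and $\psi$, while $O(\cdot)$ and $o(\cdot)$ may depend on $h$ and $\rho$. Let $W$ be the $T\times N$ predictor matrix, and put $s=\sqrt{1-\rho^2}$. Define

$$(\nabla x)_1=sx_1,\qquad (\nabla x)_t=x_t-\rho x_{t-1}\quad(t\ge2).$$

Then $\nabla W=sZ$, where $Z$ has independent standard normal entries. Whp, its $T$ singular values lie in $[c\sqrt T,C\sqrt T]$. Also $\|\nabla e\|^2/T\xrightarrow{p}(1-\rho)^2+2\rho/h\le3/h$. So whp there is $\bar\theta$ with $W\bar\theta=e$ and $s\|\bar\theta\|\le C/\sqrt h$.

(1). The criterion. Take a grid point $\lambda_0\in[1/T,2/T]$. Let $\theta$ be the fit on $I_k^c$, and let $q=e-W\theta$ be its residual on all dates. Comparison with $\bar\theta$ gives

$$s|\theta|_1\le C/\sqrt h,\qquad \|q_{I_k^c}\|^2=O(\sqrt T).$$

The set $J$ of dates with $t,t-1\in I_k^c$ has whp at least $T/5$ elements, and $sZ_J\theta=(\nabla e-\nabla q)_J$. Lemma 1(a), applied to the independent rows of $Z_J$, gives $s\|\theta\|\le C/\sqrt h$.

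For $t\in I_k$, let $L_t$ be the length of the run of consecutive dates of $I_k$ containing $t$. Run lengths have geometric tails, and the frequency of every fixed pattern of fold labels converges. Thus whp $\max_tL_t\le C\log T$ and $\sum_tL_t^2\le CT$.

Let $t-u$ and $t+v$ be the nearest training dates, with $u$ or $v$ infinite if there is none on that side. By the Markov property,

$$W_t'\theta=\alpha_tW_{t-u}'\theta+\tilde\alpha_tW_{t+v}'\theta+\zeta_t,$$

$$\alpha_t=\frac{\rho^u(1-\rho^{2v})}{1-\rho^{2(u+v)}},\qquad \tilde\alpha_t=\frac{\rho^v(1-\rho^{2u})}{1-\rho^{2(u+v)}}.$$

Here $0\le1-\alpha_t-\tilde\alpha_t\le L_t/h$. Given the training sample, the $\zeta_t$ are centered Gaussian, independent across runs, with variances at most $L_ts^2\|\theta\|^2$. Hence

$$q_t=(e_t-\alpha_te_{t-u}-\tilde\alpha_te_{t+v})+(\alpha_tq_{t-u}+\tilde\alpha_tq_{t+v})-\zeta_t.$$

Since $E(e_t-e_{t-u})^2\le2u/h$, the first term has variance at most $CL_t^2/h$. The second has total squared norm $O(\sqrt T\log T)$. The first and third form Gaussian vectors whose covariance norms are $O(\log^2T)$, so their squared norms are within $o_p(T)$ of their means. Thus $CV(\lambda_0)\le C/h$ whp, and the same holds at $\hat\lambda$.

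(2). The selected penalty. Now let $\theta$ be the fit on $I_1^c$ at $\hat\lambda$, and again let $q=e-W\theta$. By step (1), $\|q_{I_1}\|^2\le CT/h$.

The precision matrix of each predictor path is $\nabla'\nabla/s^2\preceq4\mathrm I/s^2$. So for each grid penalty, given $e$ and the training predictors, the held-out residual is Gaussian with covariance at least $s^2\|\theta\|^2\mathrm I/4$. By (G4) and a union bound, $s\|\theta\|\le C/\sqrt h$ whp. Therefore $\|\nabla q\|^2\le CT/h$.

For a fixed integer $m$, let $J_m$ contain the dates for which one of the preceding $m$ dates lies in $I_1$. Recovering $q_t$ from that date and the intervening values of $\nabla q$ gives $\|q_{J_m}\|^2\le Cm^2T/h$. The fraction of dates outside $J_m$ tends to $(1-1/K)^m$, and $\|q_{I_1^c}\|\le\|e\|$. The optimality conditions and Cauchy–Schwarz now give

$$\frac{\|q_{I_1^c}\|^2+|I_1^c|\,\hat\lambda\|\theta\|_1}{T}=\frac1T\sum_{t\in I_1^c}e_tq_t\le\frac{Cm}{\sqrt h}+C(1-1/K)^{m/2}.$$

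Choose $m$ and then $h_0$ large. The full-sample objective (3) at $\theta$ is then at most $1/50$. So the residual $\hat q=e-W\hat\theta$ of the final fit satisfies $\|\hat q\|\le\sqrt T/5$.

(3). The risk. For $t>h$,

$$e_t-\rho^he_{t-h}=(\hat q_t-\rho^h\hat q_{t-h})+s\sum_{i=0}^{h-1}\rho^i(Z\hat\theta)_{t-i}.$$

The left side has variance $1+\rho^{2h}$, so its norm over these dates is whp at least $0.9\sqrt T$. The two terms on the right have norms at most $0.4\sqrt T$ and $Chs\sqrt T\|\hat\theta\|$. Hence

$$R(\hat\lambda)=\|\hat\theta\|^2\ge\frac c{h^2s^2}\ge\frac c{h^2(1-\rho)}.\qquad\square$$
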